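# Distribution-Free Gain Maximization in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Tukey regression, truncated least squares, Geman–McClure regression, and the maximum correntropy criterion all maximize an empirical gain. Their learning theory describes a global maximizer, which is NP-hard to compute in general. We show that the gain of a linear truth function can nevertheless be matched in polynomial time, provided that at every input the response lies within $\sigma$ of the truth with probability at least $\alpha>0$. The design is arbitrary, the outliers may form the majority and may depend on the input, and the noise needs no symmetry, unimodality, or moments. For any fixed $\alpha$, accuracy $\epsilon$, and Lipschitz gain function, our scheme has excess generalization gain at most $\epsilon$. Its sample size and running time are polynomial in the dimension and in the logarithm of the signal range. The result extends to vector responses, mixtures of regressions, and kernel models. It rests on a dichotomy for the Gauss quadrature rules of a moment relaxation: spread nodes are refuted by the inliers, while clustered nodes can be rounded almost without loss. We also prove two lower bounds. For statistical query algorithms, the condition on the inliers cannot be replaced by its average over the inputs. Unless NP = RP, the learned predictor cannot be required to be linear.

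## 1 Introduction, Motivation, and Background

This paper studies the computation of robust regression estimators. Given observations $\{(x_i,y_i)\}_{i=1}^n$ and a hypothesis space $\mathcal H$, Feng and Wu [13] formulate a large family of such estimators as *empirical gain maximization* (EGM),
$$
f_{\mathbf z,\sigma}=\arg\max_{f\in\mathcal H}\frac1n\sum_{i=1}^n p_\sigma(y_i-f(x_i)),\qquad p_\sigma(u)=\phi(u/\sigma),\tag{1}
$$
where $\phi$ is a nonnegative, integrable, unimodal function. They assess an estimator by comparing its generalization gain $\mathcal G_\sigma(f)=\mathbb E\,p_\sigma(Y-f(X))$ with that of the truth function $f^\star$. No assumption is made on the distribution of $X$.

The robustness of (1) comes from the decay of $\phi$, which also makes the problem nonconcave. Already for linear functions, global optimization is NP-hard [6, 7]. Local methods can be analyzed under conditions such as sub-Gaussian inputs, symmetric noise, or a good initial point [19, 20], but these conditions give up the generality of the statistical theory. We ask whether a distribution-free guarantee on the gain is available for an estimator that can be computed.

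### 1.1 Problem Formulation

We allow responses $y=(y^1,\dots,y^m)\in\mathbb R^m$. An input is a matrix $x\in\mathbb R^{m\times d}$ with rows $x^1,\dots,x^m$, scaled so that $\|x^l\|_1\le1$. The truth function is $f^\star(x)=x\theta^\star$, where $\|\theta^\star\|_\infty\le R$ and $R\ge\sigma$. Ordinary regression is the case $m=1$.

The data arrive sequentially. In round $i$, the learner sees $x_i$, privately draws a prediction $\hat y_i$, and then sees $y_i$. The input may depend on the past in any way. Let $\mathcal F_i$ be the $\sigma$-field generated by the earlier rounds and $x_i$. Given $\mathcal F_i$, the variables $\hat y_i$ and $y_i$ are independent. I.i.d. sampling is a special case.

**Assumption 1.** The function $\phi:\mathbb R^m\to[0,1]$ satisfies $|\phi(u)-\phi(u')|\le\Lambda\|u-u'\|_\infty$ for some $\Lambda\ge1$.

**Assumption 2.** For some $\alpha\in(0,1]$ and all $i$ and $l$, almost surely,
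$$
\Pr\big(|y_i^l-\langle x_i^l,\theta^\star\rangle|\le\sigma\ \big|\ \mathcal F_i\big)\ge\alpha .
$$

The learner knows $\phi,\sigma,\alpha$, and $R$. Using the same $\sigma$ in the gain and in Assumption 2 loses no generality, since a change of scale can be absorbed into $\phi$. The ratio $R/\sigma$ may be exponentially large in $d$.

### 1.2 Motivating Scenarios

**Motivating Scenario I: Redescending Regression.** With probability $\alpha_0$, a response equals $f^\star(x)$ plus noise of size about $\sigma$. Otherwise it comes from an arbitrary distribution depending on $x$. When $\alpha_0<1/2$, both the conditional mean and the conditional median may be unrelated to $f^\star$.

**Motivating Scenario II: Geometric Fitting.** In affine image or point-cloud registration, the residuals are vectors and most proposed matches may be wrong. The Geman–McClure and maximum consensus criteria are standard here.

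**Motivating Scenario III: Several Structures.** Each response follows one of $m$ linear functions, chosen with probabilities that are bounded below. Every function then sees the observations of the others as outliers.

### 1.3 Objectives and Contributions

Our objective is to match $\mathcal G_\sigma(f^\star)$ efficiently under Assumptions 1 and 2 alone. The contributions are as follows.

- We give a polynomial-time approximation scheme for the gain. It is valid for every design, every $\alpha>0$, and every Lipschitz gain function (Theorem 5 and Corollary 6). For kernel models, its cost is polynomial in $\|f^\star\|_K/\sigma$ (Corollary 7).
- The degree of the polynomial running time is exponential in $1/\alpha$ in general. It becomes linear in $1/\alpha$ for scalar responses if one competes with a uniform lower bound on the conditional gain of $f^\star$ (Theorem 8).
- For statistical query algorithms, the degree must grow as $\alpha\to0$, even if $f^\star$ has gain $0.99$ and only gain $0.01$ is requested (Theorem 9). A linear output is NP-hard to obtain already at $\alpha=1/2$ (Theorem 10).

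### 1.4 Roadmap and Notation

Section 2 reviews the closest work and explains the idea. Section 3 defines the learning scheme, and Section 4 presents the results and their applications. Sections 5 and 6 discuss limitations and conclude. Proofs are collected in the appendix.

We write $\nu(q)=\int q\,d\nu$, and $a\lesssim b$ means that $a\le cb$ for an absolute constant $c$. In Section 3 and in the proofs of the upper bounds, we rescale so that $\sigma=1$.

## 2 A First Look at Tractable Gain Maximization

### 2.1 Arbitrary Designs vs. Many Outliers

The two closest results allow arbitrary designs but require a majority of inliers. Chen, Koehler, Moitra, and Yau [4] treat noisy inliers and adaptive inputs. They bound the squared error by a quantity that depends on the contamination level, and they show that convex losses cannot achieve this bound. Diakonikolas, Park, and Tzamos [11] recover the parameter exactly when the inliers are noiseless. Neither result gives an $\epsilon$-optimal gain in the presence of inlier noise. Optimal estimation rates for input-dependent contamination of the response are studied in [8] under distributional assumptions on the design.

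List-decodable regression [16, 21] allows a majority of outliers, which may even have corrupted inputs. It requires a certifiably anti-concentrated design and returns a list of candidates. Polynomial approximation of the loss [15, 22] needs no model for the noise, but for general designs its cost is exponential in $R/\sigma$.

### 2.2 When Inliers Meet Quadrature

Suppose for the moment that $Y$ equals an unknown number $t^\star$ with probability at least $\alpha$. Let a probability measure $\nu$ with $k$ atoms express our belief about $t^\star$. Take a $\nu$-orthonormal basis $e_1,\dots,e_k$ of the polynomials of degree less than $k$, and put $K_\nu(y,t)=\sum_je_j(y)e_j(t)$. Whatever the outliers are,
$$
\mathbb E\,\frac{K_\nu(Y,t)^2}{K_\nu(Y,Y)}\ \ge\ \alpha K_\nu(t,t)\qquad\text{at }t=t^\star .
$$
Both sides are polynomials in $t$, with $\nu$-integrals $1$ and $\alpha k$. Hence, if $k>1/\alpha$, the moments of $\nu$ violate a linear inequality that the truth satisfies.

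With noisy inliers, this argument survives only if many atoms are well separated. Otherwise the atoms lie in a few short intervals, which may be extremely far apart. We show that on such a set every Lipschitz function can be represented by polynomials whose degree does not depend on the distances between the intervals. The gain is then nearly linear in the moments.

Several ingredients are classical. These are moment relaxations [17], linearization in decoding [2, 23], quadrature as a way of passing from moments to measures [24, 25], the Christoffel function as an indicator of support [18], and barrier geometry in online learning [1]. What we add is the dichotomy between spread and clustered rules and the resulting guarantee for the gain.

## 3 Formulating Moment Gain Maximization

Fix $\epsilon\in(0,1)$ and a sufficiently large absolute constant $C$. Set
$$
\delta=\frac{\epsilon}{10m\Lambda},\qquad k=\Big\lceil C^{1/\alpha}\,\frac m\delta\log^3\frac1\delta\Big\rceil,\qquad U=(3d+3)^k\log\frac{6R}{\delta\sigma}.\tag{2}
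$$
The degree $k$ depends on neither $d$ nor $R/\sigma$.

### 3.1 Moment Functionals and Their Gauss Rules

For a linear functional $L$ on the polynomials in $\theta\in\mathbb R^d$ of degree at most $2k$, let $\mathsf M(L)=(L(\theta^{a+b}))_{|a|,|b|\le k}$ be its moment matrix. This matrix has order $N\le(d+1)^k$.

**Definition 1.** $L$ is a *moment functional* if $L(1)=1$ and $\mathsf M(L)$ is positive definite.

A moment functional need not come from a distribution on $\mathbb R^d$. However, for any nonzero row $x^l$, the univariate functional $q\mapsto L(q(\langle x^l,\theta\rangle))$ is positive on nonzero squares. By the Gauss quadrature theorem [24], there is a probability measure $\nu_l$ with exactly $k$ atoms such that
$$
L\big(q(\langle x^l,\theta\rangle)\big)=\nu_l(q)\qquad\text{whenever }\deg q\le2k-1.\tag{3}
$$
Its atoms are the zeros of the $k$-th orthogonal polynomial. We call $\nu_l$ the *Gauss rule* of $L$ at $x^l$.

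### 3.2 Categorizing Gauss Rules

**Definition 2.** A probability measure with $k$ atoms is *spread* if it has $r=\lceil4/\alpha\rceil$ atoms whose mutual distances all exceed $8$. Otherwise it is *clustered*.

A spread rule can be refuted by the inliers.

**Proposition 3.** *Let $\nu$ be spread. One can construct polynomials $w$ and $h_y$, $y\in\mathbb R$, nonnegative on $\mathbb R$ and of degree at most $2k-2$, such that*
$$
\nu(w)=r,\qquad \nu(h_y)=7/3,\qquad h_y(t)\ge w(t)\ \text{ whenever }|t-y|\le2 .
$$

A clustered rule admits an approximate polynomial partition of unity.

**Proposition 4.** *Let $\nu$ be clustered, with $k$ as in (2). One can construct a set $E\subset\mathbb R$ containing its atoms, a set $\Gamma$ of at most $k/m$ points, and polynomials $F$ and $b_c$, $c\in\Gamma$, nonnegative on $\mathbb R$ and of degree at most $k/(2m)$, such that*

*(a) $\sum_{c\in\Gamma}b_c(t)\le1$ for $t\in E$;*

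*(b) $\sum_{c:\,|c-t|\le\delta}b_c(t)\ge1-2\delta$ for $t\in E$;*

*(c) $F(t)\ge1$ for $t\notin E$, and $\nu(F)\le\delta$.*

### 3.3 The Learning Scheme

*Moment gain maximization* (MGM) starts from the expectation $L_1$ under the uniform distribution on $[-2R,2R]^d$. It uses the step size $\eta=\frac18(U/n^2)^{1/3}$. In round $i$, regard $t_l=\langle x_i^l,\theta\rangle$ as a polynomial in $\theta$, and compute the Gauss rule $\nu_l$ of $L_i$ at every nonzero row.

**Spread case.** If some $\nu_l$ is spread, apply Proposition 3 to the first such rule and predict $\hat y_i=0$. After seeing $y_i$, set
$$
Q_i=h_{y_i^l}(t_l)-\alpha\,w(t_l).\tag{4}
$$

**Clustered case.** Otherwise, apply Proposition 4 to each $\nu_l$ to obtain $E_l,\Gamma_l,F_l$, and $b_{l,c}$. For a zero row, take $E_l=\Gamma_l=\{0\}$, $F_l=0$, and $b_{l,0}=1$. For $\mathbf c\in\Gamma_1\times\dots\times\Gamma_m$, put $b_{\mathbf c}=\prod_lb_{l,c_l}(t_l)$. Predict $\hat y_i=\mathbf c$ with probability $L_i(b_{\mathbf c})$, and predict $0$ with the remaining probability. After seeing $y_i$, set
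$$
Q_i=\sum_{\mathbf c}\phi(y_i-\mathbf c)\,b_{\mathbf c}+\sum_{l=1}^mF_l(t_l).\tag{5}
$$

**Update.** On the space of linear functionals $H$ with $H(1)=0$, consider the inner product
$$
\langle H,H'\rangle_i=\operatorname{tr}\big(\mathsf M(L_i)^{-1}\mathsf M(H)\,\mathsf M(L_i)^{-1}\mathsf M(H')\big).
$$
Solve a linear system to find the element $H_i$ satisfying $\langle H_i,H\rangle_i=H(Q_i)$ for all $H$ in this space. Set
$$
L_{i+1}=L_i+\eta H_i.\tag{6}
$$

The appendix verifies that the prediction probabilities are valid and that every $L_i$ is a moment functional.

## 4 A Closer Look at Moment Gain Maximization

### 4.1 Fundamental Questions in Computing with Gains

Three questions guide the analysis.

**Question 1.** *Can the gain of $f^\star$ be matched efficiently without any knowledge of the design?*

**Question 2.** *Are inliers needed at every input, or does a large overall proportion suffice?*

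**Question 3.** *Can the predictor itself be linear?*

### 4.2 Distribution-Free Learning with MGM

Our main result answers Question 1. An operation means an arithmetic operation, a comparison, a random draw, an evaluation of $\phi$, or finding the zeros of a univariate polynomial of degree at most $k$. Finite precision is discussed in Appendix A.4.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $n\ge U^2$. MGM uses $(d+1)^{O(k)}$ operations per round and satisfies*
$$
\frac1n\sum_{i=1}^n\mathbb E\big[p_\sigma(y_i-f^\star(x_i))-p_\sigma(y_i-\hat y_i)\big]\le\frac\epsilon2+12\Big(\frac{U^2}n\Big)^{1/3}.
$$

For i.i.d. data, let $\hat f$ be the prediction rule of a uniformly chosen round, with its random seed drawn once and then fixed. The rule of round $i$ is independent of $(x_i,y_i)$, which gives the following consequence.

**Corollary 6.** *For i.i.d. data satisfying Assumptions 1 and 2, and $n\ge(24/\epsilon)^3U^2$,*
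$$
\mathcal G_\sigma(f^\star)-\mathbb E\,\mathcal G_\sigma(\hat f)\le\epsilon .
$$
*For fixed $\alpha,\epsilon,m$, and $\Lambda$, the required sample size and running time are polynomial in $d$ and $\log(R/\sigma)$.*

Two remarks are in order.

- The scheme does not depend on $\theta^\star$, so it competes with every linear function satisfying Assumption 2. If one of these is the oracle of [13], that is, the maximizer of $\mathcal G_\sigma$ over all measurable functions, then $\hat f$ is $\epsilon$-optimal among all predictors.
- Since gains lie in $[0,1]$, a single run has excess gain at most $2\epsilon$ with probability at least $\epsilon$. Independent repetitions and a validation sample therefore give a high-probability guarantee.

The result also applies to nonparametric hypothesis spaces.

**Corollary 7.** *Let $m=1$ and let Assumption 1 hold. Let $K$ be a positive semidefinite kernel on an arbitrary input space, with $K(x,x)\le1$. Suppose that the data are i.i.d., $\|f^\star\|_K\le R$, and $\Pr(|Y-f^\star(X)|\le\sigma\mid X)\ge\alpha$. For fixed $\alpha,\epsilon$, and $\Lambda$, one can achieve $\mathcal G_\sigma(f^\star)-\mathbb E\,\mathcal G_\sigma(\hat f)\le3\epsilon$ with a number of observations, operations, and kernel evaluations polynomial in $R/\sigma$.*

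A much smaller degree suffices for matching a uniform lower bound on the conditional gain. When the noise is independent of the input, the best such bound is $\mathcal G_\sigma(f^\star)$ itself.

**Theorem 8.** *Let $m=1$ and let Assumptions 1 and 2 hold. Suppose that $\mathbb E[p_\sigma(y_i-f^\star(x_i))\mid\mathcal F_i]\ge\gamma$ for all $i$, where $\gamma\in[0,1]$ is known. In (2), take instead $k=\lceil C(\alpha\delta)^{-1}\log(1/\delta)\rceil$. For $n\ge(24/\epsilon)^3U^2$, a deterministic variant of MGM with $(d+1)^{O(k)}$ operations per round satisfies*
$$
\frac1n\sum_{i=1}^n\mathbb E\,p_\sigma(y_i-\hat y_i)\ge\gamma-\epsilon .
$$

### 4.3 Limits of Efficient Gain Maximization

We address Question 2 for statistical query algorithms. Such an algorithm accesses the distribution by submitting functions $\psi(x,y)\in[-1,1]$. It receives $\mathbb E\psi(X,Y)$ up to an adversarial error bounded by a given tolerance.

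**Theorem 9.** *There is an absolute constant $c>0$ with the following property. Let $m=1$ and $0<\alpha\le1/800$. Let $\phi$ satisfy Assumption 1, with $\phi(0)=1$ and $\phi(u)\to0$ as $|u|\to\infty$. For infinitely many $d$, and every algorithm making at most $d^{c/\sqrt\alpha}$ queries of tolerance $d^{-c/\sqrt\alpha}$, there are a distribution satisfying Assumption 2 with $R/\sigma\le d^3$ and valid answers for which*
$$
\mathcal G_\sigma(f^\star)\ge0.99\qquad\text{and}\qquad\mathbb E\,\mathcal G_\sigma(\hat f)\le0.01 .
$$

In these distributions, at least 99% of all responses are inliers. Thus no polynomial bound holds for statistical query algorithms under the averaged version of Assumption 2.

The answer to Question 3 is negative.

**Theorem 10.** *Let $m=1$, $\alpha=1/2$, and $\phi(u)=(1-u^2)_+^3$. Unless NP = RP, no polynomial-time algorithm can return a vector $\hat\theta$ such that $x\mapsto\langle x,\hat\theta\rangle$ has expected excess gain at most $1/400$ for every distribution satisfying Assumption 2. This remains true when $f^\star$ is the oracle.*

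### 4.4 Case Studies and Applications

**The classical gains.** Corollary 6 applies to the following criteria.

| Regression method | $\phi(u)$ | Valid $\Lambda$ |
|---|---|---|
| Tukey regression | $(1-u^2)_+^3$ | 2 |
| Truncated least squares | $(1-u^2)_+$ | 2 |
| Geman–McClure regression | $1/(1+u^2)$ | 1 |
| Maximum correntropy | $e^{-u^2/2}$ | 1 |

For vector residuals, replace $u$ by $\|u\|_2$ and multiply $\Lambda$ by $\sqrt m$. For maximum consensus, use a trapezoidal gain. For any fixed $\kappa>0$, the probability that $\hat f$ fits within $(1+\kappa)\sigma$ is then at least the probability that $f^\star$ fits within $\sigma$, minus $\epsilon$.

**Learning the truth in clutter.** Suppose that $Y\mid x\sim\alpha_0N(f^\star(x),\sigma^2)+(1-\alpha_0)P_x$, where $P_x$ is any distribution with density at most $\kappa/\sigma$. Assumption 2 holds with $\alpha=2\alpha_0/3$. Under the Gaussian gain, a prediction with error $\sigma z$ receives $\alpha_0e^{-z^2/4}/\sqrt2$ from the first component and between $0$ and $\sqrt{2\pi}\,\kappa$ from the second. Hence, for every design,
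$$
\mathbb E\min\Big\{1,\frac{(\hat f(X)-f^\star(X))^2}{\sigma^2}\Big\}\le\frac{8(\epsilon+3\kappa)}{\alpha_0}.
$$
Diffuse clutter therefore permits accuracy well below the noise level, even when it makes up most of the sample.

**Mixtures of regressions.** Let $\varphi$ be the standard normal density, and let $p_t(y)=\sum_{l=1}^mw_l\varphi(y-t_l)$ with known positive mixture weights. Suppose that $Y\mid x$ has density $p_{f^\star(x)}$, where $f^\star(x)=(\langle x,\theta_l\rangle)_{l\le m}$. Stack the parameters and repeat the response $m$ times. Assumption 2 then holds with $\sigma=1$ and $\alpha=\frac23\min_lw_l$. The score $\frac12(1+2p_t(y)-\int p_t^2)$ depends only on the residuals $y-t_l$ and satisfies Assumption 1 with $\Lambda=1$. Corollary 6 gives
$$
\mathbb E\int\big(p_{\hat f(X)}(y)-p_{f^\star(X)}(y)\big)^2\,dy\le2\epsilon .
$$
This is the density distance through which Feng and Wu interpret EGM. The bound needs neither separation of the components nor the Gaussian design used for parameter recovery in [5].

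## 5 Further Insights and Perspectives

### 5.1 Real-Valued Responses Make a Difference

Assumption 2 resembles the Massart condition in classification. For halfspaces under that condition, approaching the optimal error is hard for statistical query algorithms, even at a constant noise level [9]. In regression, an inlier reveals the value of the linear function rather than just its sign. This is what forces the Gauss rules into a bounded number of clusters and makes an approximation scheme possible.

### 5.2 The Degree of the Polynomial

MGM establishes tractability and is not proposed as a practical replacement for iterative reweighting. At fixed accuracy, our upper bound on the exponent is $2^{O(1/\alpha)}$, while the lower bound is of order $\alpha^{-1/2}$. We do not know the correct order. The exponential factor arises in Lemma 11, where clusters at successively larger distances are suppressed by successively higher powers.

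## 6 Conclusion

A positive inlier probability at every input suffices to match the gain of a linear truth function in polynomial time. No condition on the design or on the remaining responses is needed. This gives the bounded nonconvex criteria of the EGM framework a global, distribution-free guarantee for a computable predictor.

## Appendix: Lemmas and Collected Proofs

### A.1 Lemmas

**Lemma 11.** *Let $E$ be a union of at most $J$ closed intervals of length $10$. Let $0<\delta\le1/10$, and let $s\ge1$ be an integer. For every $c\in\mathbb R$, there is a square $a_c$ of a polynomial of degree at most $s3^{J+1}$ such that*

1. *$a_c(c)=1$, and $a_c(t)\ge1/2$ whenever $|t-c|\le2^{-J}/s$;*
2. *$a_c\le1$ on $E$;*
3. *$a_c(t)\le4e^{-s\delta/40}$ whenever $t\in E$ and $|t-c|\ge\delta$.*

*Proof.* For each interval, consider the largest distance from $c$ to one of its points. List the distances exceeding $40$ as $\rho_1\le\dots\le\rho_{J'}$, and put $\rho_0=40$. Define the even polynomial
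$$
\Pi(u)=\prod_{j=0}^{J'}\Big(1-\frac{u^2}{\rho_j^2}\Big)^{3^j},
$$
whose degree is less than $3^{J+1}$. For $|u|\le40$, all factors lie in $[0,1]$, and so
$$
\max\Big\{0,\,1-\frac{3^{J+1}u^2}{3200}\Big\}\le\Pi(u)\le1-\frac{u^2}{1600}.\tag{7}
$$

Now let $t\in E$ and $u=|t-c|>40$. Then $u\in[\rho_j-10,\rho_j]$ for some $j\ge1$. The quantity $|1-u^2/\rho_i^2|$ is at most $1$ for $i>j$, at most $20/\rho_j$ for $i=j$, and at most $(\rho_j/40)^2$ for $i<j$. Since $2\sum_{i<j}3^i=3^j-1$,
$$
|\Pi(u)|\le(20/\rho_j)^{3^j}(\rho_j/40)^{3^j-1}\le1/2 .
$$
Thus $|\Pi(t-c)|\le1$ on $E$. If in addition $|t-c|\ge\delta$, then $|\Pi(t-c)|\le z:=1-\delta^2/1600$.

Let $T_s$ be the Chebyshev polynomial of degree $s$, and put
$$
A(v)=\frac{T_s(v/z)^2}{T_s(1/z)^2},\qquad a_c(t)=A(\Pi(t-c)).
$$
We have $A(1)=1$ and $0\le A\le1$ on $[-1,1]$, which gives the second claim. The third follows from $|T_s|\le1$ on $[-1,1]$ and $T_s(1/z)\ge\frac12(1+\delta/40)^s\ge\frac12e^{s\delta/80}$.

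Finally, Markov's polynomial inequality gives $|A'|\le4s^2$ on $[-1,1]$. By (7), $1-\Pi(u)\le1/(8s^2)$ when $|u|\le2^{-J}/s$. This proves the first claim. ∎

Let $L^\circ$ be the expectation under the uniform distribution on the cube $\Theta=\theta^\star+[-\delta,\delta]^d$. Call $Q_i$ *admissible* if $Q_i=Q^+-Q^-$, where $Q^\pm$ are sums of squares of polynomials of degree at most $k$ and $L_i(Q^+)+L_i(Q^-)\le8$.

**Lemma 12.** *Let $k\ge1$ be arbitrary, define $U$ as in (2), and let $n\ge U^2$. With admissible polynomials $Q_i$, the update (6) produces moment functionals. If $\mathbb E[(L^\circ-L_i)(Q_i)]\ge\Delta_i$ for numbers $\Delta_i\le1$, then*
$$
\frac1n\sum_{i=1}^n\Delta_i\le12(U^2/n)^{1/3}.
$$

*Proof.* Write $\mathsf M_i=\mathsf M(L_i)$. The Frobenius norm dominates the operator norm, so $|H(p^2)|\le\|H\|_iL_i(p^2)$ whenever $\deg p\le k$. Admissibility gives $|H(Q_i)|\le8\|H\|_i$, and hence $\|H_i\|_i\le8$.

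Put $S=\mathsf M_i^{-1/2}\mathsf M(H_i)\mathsf M_i^{-1/2}$. Since $8\eta\le1/2$, we have $\|\eta S\|\le1/2$ and
$$
\tfrac12\mathsf M_i\preceq\mathsf M_{i+1}\preceq\tfrac32\mathsf M_i.\tag{8}
$$
This proves the first assertion. It also shows that the random variables below are bounded.

Define $A_i=\mathsf M_i^{-1/2}\mathsf M(L^\circ)\mathsf M_i^{-1/2}$ and $\Psi_i=\operatorname{tr}A_i-\log\det A_i$. Since $\log z\le z/2$, we have $0\le\operatorname{tr}A_i\le2\Psi_i$. For $|z|\le1/2$, we also have $(1+z)^{-1}\le1-z+2z^2$ and $\log(1+z)\le z$. Therefore
$$
\begin{aligned}
\Psi_{i+1}-\Psi_i&=\operatorname{tr}\big(A_i[(I+\eta S)^{-1}-I]\big)+\log\det(I+\eta S)\\
&\le-\eta\operatorname{tr}\big((A_i-I)S\big)+256\eta^2\Psi_i .
\end{aligned}
$$
The trace in the last line equals $\langle L^\circ-L_i,H_i\rangle_i=(L^\circ-L_i)(Q_i)$. With $\lambda=256\eta^2$, we obtain $\mathbb E\Psi_{i+1}\le(1+\lambda)\mathbb E\Psi_i-\eta\Delta_i$. Telescoping gives $\sum_i(1+\lambda)^{-i}\Delta_i\le\Psi_1/\eta$. Since $\Delta_i\le1$ and $1-(1+\lambda)^{-i}\le\lambda n$,
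$$
\frac1n\sum_{i=1}^n\Delta_i\le\frac{\Psi_1}{\eta n}+256\eta^2n.\tag{9}
$$

It remains to bound $\Psi_1$. Products of normalized Legendre polynomials form an $L_1$-orthonormal basis. Those of total degree at most $k$ have squares at most $3^k$ on $[-2R,2R]^d$, which contains $\Theta$. Thus $\operatorname{tr}A_1\le3^kN$.

The dilation and translation taking $[-2R,2R]^d$ to $\Theta$ acts on monomials by a triangular matrix with diagonal entries $(\delta/2R)^{|a|}$. Thus $-\log\det A_1\le2kN\log(2R/\delta)$. Together these bounds give $\Psi_1\le U$. Substituting the value of $\eta$ in (9) completes the proof. ∎

### A.2 Proof of Proposition 3

Let $\xi_1,\dots,\xi_r$ be the separated atoms, and let $\omega$ be the monic polynomial of degree $k$ vanishing at all atoms of $\nu$. Choose $\kappa_j\ne0$ so that $e_j(t)=\kappa_j\omega(t)/(t-\xi_j)$ satisfies $\nu(e_j^2)=1$. Each $e_j$ vanishes at every atom except $\xi_j$, so these polynomials are orthonormal. Put $w=\sum_{j\le r}e_j^2$.

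Given $y$, relabel so that $\xi_1$ is nearest to $y$. Then $|y-\xi_j|\ge4$ for $j\ge2$. Set $u_j=\kappa_j/(y-\xi_j)$ for $j\ge2$, and
$$
h_y=e_1^2+\frac43\,\frac{\big(\sum_{j\ge2}u_je_j\big)^2}{\sum_{j\ge2}u_j^2}.
$$
Orthonormality gives $\nu(w)=r$ and $\nu(h_y)=7/3$.

Suppose that $|t-y|\le2$. For $j\ge2$, we have $e_j(t)=\omega(t)u_js_j$, where $s_j=(y-\xi_j)/(t-\xi_j)\in[2/3,2]$. Let a bar denote averaging with weights proportional to $u_j^2$. From $(s_j-\frac23)(2-s_j)\ge0$, we obtain
$$
\overline{s^2}\le\tfrac83\bar s-\tfrac43\le\tfrac43\bar s^{\,2}.
$$
Multiplying by $\omega(t)^2\sum_{j\ge2}u_j^2$ and adding $e_1(t)^2$ gives $w(t)\le h_y(t)$. The argument is valid for every $k$. ∎

### A.3 Proof of Proposition 4

Repeatedly take the leftmost uncovered atom $\xi$ and cover $[\xi,\xi+8]$. Since $\nu$ is clustered, this stops after at most $J=r-1<4/\alpha$ steps. Let $E$ be the union of the enlarged intervals $[\xi-1,\xi+9]$. Put
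$$
s=\lceil C_0J\delta^{-1}\log(1/\delta)\rceil,\qquad h=2^{-J}/s,\qquad D=s3^{J+1},\qquad\beta=4e^{-s\delta/40}.
$$
Let $\Gamma$ be the union of grids of mesh $h$ in these intervals, so that $|\Gamma|\le11J2^Js$. Since $\beta\le4\delta^{C_0J/40}$ and $\delta\le1/10$, a large absolute constant $C_0$ ensures that
$$
2|\Gamma|\beta\le\delta\qquad\text{and}\qquad(D+1)\beta\le\delta .
$$

Take $a_c$ from Lemma 11. Put $Z=J(2\delta/h+1)+1$ and $S=Z^{-1}\sum_{c\in\Gamma}a_c$. Every $t\in E$ has a grid point within distance $h$, and at most $Z-1$ grid points within distance $\delta$. The other grid points contribute at most $|\Gamma|\beta\le1$ to $\sum_ca_c(t)$. Hence $1/(2Z)\le S\le1$ on $E$.

With $v=\lceil Z\log(1/\delta)\rceil$, define
$$
b_c=\frac{a_c}Z\sum_{j=0}^{2v}(1-S)^j .
$$
The polynomial $1+z+\dots+z^{2v}$ is positive on $\mathbb R$, so $b_c\ge0$ everywhere. On $E$, we have
$$
\sum_cb_c=1-(1-S)^{2v+1}\in[1-\delta,1],\qquad b_c\le\frac{a_c}{ZS}\le2a_c .
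$$
The terms with $|c-t|>\delta$ therefore contribute at most $2|\Gamma|\beta\le\delta$. This proves (a) and (b).

All the degrees so far, as well as $2D$ and $|\Gamma|$, are $\lesssim J^36^J\delta^{-1}\log^3(1/\delta)$. They are at most $k/(2m)$ when $C$ in (2) is large enough.

In particular, $D<k$, so the polynomials of degree at most $D$ have a $\nu$-orthonormal basis $g_0,\dots,g_D$. Set $F=\beta\sum_jg_j^2$. Then $\nu(F)=\beta(D+1)\le\delta$. If $t\notin E$, every atom is at distance at least $1$ from $t$, and Lemma 11 gives $\nu(a_t)\le\beta$. Since $a_t$ is the square of a polynomial of degree at most $D$, the Cauchy–Schwarz inequality yields
$$
1=a_t(t)\le\nu(a_t)\sum_jg_j(t)^2\le F(t).
$$
This proves (c). ∎

### A.4 Proof of Theorem 5

Put
$$
\Delta_i=\mathbb E\big[\phi(y_i-x_i\theta^\star)-\phi(y_i-\hat y_i)\big]-\epsilon/2 .
$$
We verify the hypotheses of Lemma 12, arguing conditionally on $\mathcal F_i$. Which of the two cases occurs is determined by $\mathcal F_i$. We use the facts that nonnegative univariate polynomials are sums of squares and that $\|x_i\theta-x_i\theta^\star\|_\infty\le\delta$ for $\theta\in\Theta$.

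**Step 1: The spread case.** The polynomial (4) is admissible, since $7/3+\alpha r\le7/3+5<8$. For every $\theta\in\Theta$, Assumption 2 gives $|y_i^l-\langle x_i^l,\theta\rangle|\le2$ with conditional probability at least $\alpha$. Proposition 3 and the nonnegativity of $h_y$ then imply $\mathbb E[Q_i(\theta)\mid\mathcal F_i]\ge0$.

By (3), $L_i(Q_i)=7/3-\alpha r\le-1$. Hence $\mathbb E[(L^\circ-L_i)(Q_i)\mid\mathcal F_i]\ge1$, which is at least any difference of gains.

**Step 2: The prediction probabilities.** In the clustered case, each $b_{\mathbf c}$ is a sum of squares of total degree at most $k/2$. Thus $L_i(b_{\mathbf c})\ge0$. Moreover, $\sum_{\mathbf c}b_{\mathbf c}=\prod_lB_l$, where $B_l=\sum_cb_{l,c}(t_l)$.

Pad this product with ones until it has $m'$ factors, where $m'$ is a power of two with $2\le m'\le2m$. Repeatedly split the product into halves and use $L_i(PP')\le\max\{L_i(P^2),L_i(P'^2)\}$. This gives
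$$
L_i\Big(\prod_lB_l\Big)\le\max_lL_i(B_l^{m'})\le1 .
$$
The last inequality follows from (3) and Proposition 4(a), as $\deg B_l^{m'}\le k$. The prediction probabilities are therefore valid.

The polynomial (5) is a sum of squares, and
$$
L_i(Q_i)\le\mathbb E[\phi(y_i-\hat y_i)\mid\mathcal F_i,y_i]+m\delta\le2.\tag{10}
$$
In particular, it is admissible.

**Step 3: Majorizing the gain.** Fix $\theta\in\Theta$ and write $t=x_i\theta$. If $t_l\notin E_l$ for some $l$, then $Q_i(\theta)\ge F_l(t_l)\ge1$. Otherwise, keep only the terms of (5) with $\|\mathbf c-t\|_\infty\le\delta$. Proposition 4(b) gives
$$
Q_i(\theta)\ge(1-2\delta)^m\big(\phi(y_i-x_i\theta^\star)-2\Lambda\delta\big)_+ .
$$
In both situations, $Q_i(\theta)\ge\phi(y_i-x_i\theta^\star)-2\Lambda\delta-2m\delta$.

Average over $\Theta$, subtract (10), and use $(2\Lambda+3m)\delta\le\epsilon/2$. Together with Step 1, this proves $\mathbb E[(L^\circ-L_i)(Q_i)]\ge\Delta_i$. Lemma 12 now gives the stated bound.

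**Step 4: The cost.** There are at most $N^2$ moments and at most $(k/m)^m\le e^k$ grid vectors. Each round computes at most $m$ Gauss rules, expands the explicit polynomials above, and solves one linear system of order at most $N^2$. This takes $(d+1)^{O(k)}$ operations. ∎

**Remark on precision.** The theorem counts operations, but it does not rely on exponentially long numbers. For rational data, (8) keeps the eigenvalues of all moment matrices involved between $2^{-B}$ and $2^B$, where $B$ is polynomial in $n$, $(d+1)^k$, and the input length. Propositions 3 and 4 hold for arbitrary measures with $k$ atoms, so their pointwise inequalities remain exact for a rounded Gauss rule. Rounding the rules and the updated moments to $p$ bits perturbs only the integrals and the potential, by $2^{\operatorname{poly}(B)-p}$.

### A.5 Proof of Corollary 7

We use random projection, as in [3]. Let $W_1,\dots,W_d$ be independent centered Gaussian processes on the reproducing kernel Hilbert space, with covariance $\langle\cdot,\cdot\rangle_K$. Put
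$$
z(x)=d^{-1/2}\big(W_j(K(x,\cdot))\big)_{j\le d},\qquad\vartheta=d^{-1/2}\big(W_j(f^\star)\big)_{j\le d}.
$$
The vectors $z(x)$ can be generated sequentially, at training and test inputs, by Gaussian conditioning from kernel evaluations.

Take $d=\lceil C(\Lambda R/\epsilon)^2\log(2n/\epsilon)\rceil$. By Bernstein's inequality for products of Gaussian variables and a union bound, with probability at least $1-\epsilon$,
$$
\|\vartheta\|_2\le2R,\qquad\|z(x_i)\|_2\le2,\qquad|\langle z(x_i),\vartheta\rangle-f^\star(x_i)|\le\epsilon/\Lambda\quad(i\le n).
$$

Run MGM on the inputs $z(x_i)/\max\{2\sqrt d,\|z(x_i)\|_1\}$. Condition on the processes and on all inputs. On the event above, Theorem 5 applies with parameter $2\sqrt d\,\vartheta$, range $4\sqrt dR$, scale $2$, and Lipschitz constant $2\Lambda$.

For $n\ge(24/\epsilon)^3U^2$, the learning error, the projection error, and the exceptional event each cost at most $\epsilon$. Since $U$ is bounded by a polynomial in $R$ and $\log n$, this requirement is met by some $n$ polynomial in $R$. Choosing the rule of a random round, as in Corollary 6, completes the proof. ∎

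### A.6 Proof of Theorem 8

Keep the spread case and the update of MGM. If $x_i=0$, predict $0$ and take $Q_i=0$. This prediction has conditional gain at least $\gamma$.

In the clustered case, the atoms of the Gauss rule $\nu$ are covered by at most $36/(\alpha\delta)$ intervals of length $\delta$. Put $j=\lceil\log_4(1/\delta)\rceil$. By the choice of $k$, one of these intervals contains $j+1$ atoms. Predict its midpoint $c$.

Let $w$ be the product of $(t-\xi)^2$ over the other $k-j-1$ atoms, normalized so that $\nu(w)=1$. Put $z(t)=((t-c)/\delta)^{2j}$. Then $\deg(wz)=2k-2$ and $\nu(wz)\le4^{-j}\le\delta$. With $t=\langle x_i,\theta\rangle$, use the admissible polynomial
$$
Q_i=w(t)\big[\phi(y_i-c)-\gamma+2\Lambda\delta+z(t)\big].
$$

Fix $\theta\in\Theta$. If $|t-c|>\delta$, then $z(t)\ge1\ge\gamma$. Otherwise $|c-f^\star(x_i)|\le2\delta$, and so $\mathbb E[\phi(y_i-c)\mid\mathcal F_i]\ge\gamma-2\Lambda\delta$. In either situation, $\mathbb E[Q_i(\theta)\mid\mathcal F_i]\ge0$.

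By (3), $L_i(Q_i)\le\phi(y_i-c)-\gamma+3\Lambda\delta$. Lemma 12 therefore applies with $\Delta_i=\gamma-\mathbb E\phi(y_i-\hat y_i)-\epsilon/2$, which proves the claim. ∎

### A.7 Proof of Theorem 9

We use the hidden-direction method of [10], a monomial embedding as in [9], and the correlation argument of [12]. Put $\beta=1/400$ and $M=\lfloor\beta/\alpha\rfloor\ge2$. Choose $\sigma$ so that $p_\sigma(u)\le\beta$ for $|u|\ge1/2$.

**Step 1: A family of quadrature rules.** Let $J_\tau$ be the symmetric tridiagonal matrix with off-diagonal entries $\sqrt1,\dots,\sqrt{M-1}$ and diagonal $(0,\dots,0,\tau)$. Let $\mu_\tau$ be its spectral measure at the first basis vector, and denote its atoms by $\xi_1(\tau)<\dots<\xi_M(\tau)$.

For $j\le2M-2$, the entry $(J_\tau^j)_{11}$ does not involve $\tau$ and equals the $j$-th standard Gaussian moment. Each $\xi_j$ is smooth. Its derivative is the squared last coordinate of the corresponding unit eigenvector, which is positive.

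The characteristic polynomial of $J_\tau$ is $\mathrm{He}_M-\tau\,\mathrm{He}_{M-1}$. Consecutive Hermite polynomials have no common zero, so distinct values of $\tau$ give disjoint sets of atoms. These atoms interlace the zeros of $\mathrm{He}_M$, whose gaps are at least $\pi/\sqrt{M+1/2}$ by Sturm comparison [24]. Hence $[-20,20]$ contains $O(\sqrt M)$ atoms of $\mu_\tau$. By Chebyshev's inequality, they carry mass at least $1-\beta$.

Interpolation now gives a polynomial $q$ of degree at most $r_0=\lceil C_1\sqrt M\rceil$, with $C_1$ absolute, that has the following property. For each $\tau\in\{1,\dots,400\}$, it equals $\tau$ at every atom of $\mu_\tau$ in $[-20,20]$. Choose $\zeta>0$ so small that
$$
|q(\xi_j(\tau'))-q(\xi_j(\tau))|\le\beta\sigma/\Lambda
$$
for all these $\tau$, all $j$, and all $\tau'\in[\tau,\tau+\zeta]$.

**Step 2: The distributions.** Draw $\tau$ uniformly from $\{1,\dots,400\}$, then $\tau'$ uniformly from $[\tau,\tau+\zeta]$, and then $S\sim\mu_{\tau'}$. Using fresh randomness, set $Y=\tau$ with probability $1-\beta$. Otherwise set $Y=q(\xi_{j}(\tau))$ for a uniformly chosen index $j$. Then
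$$
\Pr\big(|Y-q(S)|\le\sigma\mid\tau,\tau',S\big)\ge\beta/M\ge\alpha,\qquad\mathbb E\,p_\sigma(Y-q(S))\ge(1-\beta)^3>0.992 .
$$
The variables $S$ and $Y$ are independent given $\tau$. Thus, for each of the finitely many values of $Y$, the conditional law of $S$ has a bounded, compactly supported density and matches the Gaussian moments through order $2M-2$.

For a unit vector $v\in\mathbb R^{d_0}$, let $P_v$ be the law of $(Z,Y)$, where $Z=Sv+(I-vv^\top)G$ and $G$ is an independent standard Gaussian vector. Under $P_0$, let $Z$ be standard Gaussian and independent of $Y$, with the same marginal law for $Y$.

If $\|Z\|_1\le d_0^2$, let $X$ consist of the monomials in $Z$ of degree at most $r_0$, divided by $(1+d_0^2)^{r_0}$. Otherwise replace $(X,Y)$ by $(0,0)$. This replacement has probability at most $1/d_0$ under each law.

We have $\|X\|_1\le1$ and $d=\binom{d_0+r_0}{r_0}$. Outside the replacement event, $q(\langle v,Z\rangle)$ is a linear function of $X$ with coefficients $O(d^2)$, where the constant does not depend on $d_0$. For large $d_0$, every $P_v$ therefore gives a distribution satisfying Assumption 2 with $R/\sigma\le d^3$ and $\mathcal G_\sigma(f^\star)\ge0.99$.

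Any prediction is at distance less than $1/2$ from at most one of $1,\dots,400$. Under $P_0$, every predictor consequently has gain at most $3\beta+1/d_0$.

**Step 3: Indistinguishability.** Put $\ell_v=dP_v/dP_0-1$. Expand the conditional likelihood ratio of $S$ given $Y$ in Hermite polynomials. Moment matching gives
$$
\mathbb E_{P_0}[\ell_v\ell_{v'}]=\sum_{j\ge2M-1}c_j\langle v,v'\rangle^j,\qquad c_j\ge0,\quad\chi:=\sum_jc_j<\infty,
$$
where $\chi$ does not depend on $d_0$. Random selection on the sphere gives a set $V$ of $\lfloor e^{\sqrt{d_0}/5}\rfloor$ unit vectors whose pairwise inner products have absolute value at most $d_0^{-1/4}$.

For a query $\psi$, let $V'$ be the set of $v\in V$ with $|\mathbb E_{P_0}[\psi\ell_v]|>d_0^{-M/8}$. Applying the Cauchy–Schwarz inequality to a signed sum of these $\ell_v$ gives
$$
d_0^{-M/4}|V'|^2\le\chi|V'|+\chi d_0^{-(2M-1)/4}|V'|^2 .
$$
Hence $|V'|\le2\chi d_0^{M/4}$ for large $d_0$.

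Since $d\le d_0^{2r_0}$ and $1/\alpha\le800M$, a small absolute constant $c$ ensures that $d^{c/\sqrt\alpha}\le d_0^{M/8}$. Fix the algorithm's randomness and answer each query by its $P_0$-expectation. Regard the gain of the output as one more query. By the bound on $|V'|$, all these answers are valid for a $1-o(1)$ fraction of $v\in V$.

For each $v$, let the oracle return the $P_0$-expectation whenever it is valid, and the true expectation otherwise. Averaged over $v$ and the algorithm's randomness, the gain is at most $3\beta+o(1)<0.01$. Some $v$ therefore has the required property. ∎

### A.8 Proof of Theorem 10

Exact fitting of two regressions was shown to be hard in [26]. To obtain a constant gap, we use the following consequence of a theorem of Guruswami [14]. Given a family of three-element subsets of $\{1,\dots,d\}$, it is NP-hard to distinguish the case in which some two-coloring splits every triple from the case in which every two-coloring leaves at least a $1/25$ fraction monochromatic.

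Let $e_1,\dots,e_d$ be the standard basis. Draw a triple $\{a,b,c\}$ uniformly, and draw $X$ uniformly from
$$
e_a/3,\qquad e_b/3,\qquad e_c/3,\qquad(e_a+e_b+e_c)/3 .
$$
Let $Y$ be an independent uniform sign, and take $\sigma=1/10$ and $R=3$. Every prediction has conditional gain at most $1/2$.

A splitting coloring gives $\theta^\star\in\{-3,3\}^d$ with $\langle X,\theta^\star\rangle\in\{-1,1\}$ almost surely. This function satisfies Assumption 2 with $\alpha=1/2$. It attains gain $1/2$ and is therefore an oracle.

Conversely, color the indices by the signs of an arbitrary $\theta$, counting zero as positive. For a monochromatic triple, at least one of its four inputs has zero gain. Indeed, if the first three have positive gain, the fourth prediction has absolute value at least $2.7$. In the second case of the promise problem, every linear function thus has gain at most $1/2-1/200$.

In the first case, Markov's inequality shows that the hypothesized algorithm exceeds $1/2-1/200$ with probability at least $1/2$. The distribution can be sampled, and the gain of the output evaluated, in polynomial time. This would imply NP = RP. ∎
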